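\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Asymptotically Optimal Hash Circuits for Long Messages: Beating Trees by Wiring Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies parallel hash functions built on an ideal inner function with $N$-bit outputs, which processes one $N$-bit block per unit of time. Atighehchi and Rolland showed that the best trees with all leaves at the same depth hash $l$ blocks in about $3\log_3 l$ units of time, and more general trees later reached $\log_2 l+O(1)$. We determine how far one can go by changing the topology alone. Bits may be routed freely and read several times, but no operation other than the inner function is allowed, not even XOR. For $N\to\infty$ and $N^{\omega(\log N)}\le l\le 2^{N/3}$, the optimal running time with $p\le l$ processors is then $(1+o(1))(l/p+\log_N l)$. With enough processors, trees are thus slower than the optimum by a factor of about $\log_2N$. For messages of polynomial length, time $O(\sqrt{\log N})$ suffices with quasi-polynomially many processors. Our circuits are indifferentiable from a random oracle up to the birthday bound, with a simulator which is bounded in queries but not in time.
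\end{abstract}

\section{Introduction}

A hashing mode specifies how an inner function $f$ is applied to a message in order to produce a digest. In the most common modes, the evaluation of $f$ is the only computation. Each input to $f$ is assembled from message bits, bits of earlier outputs (chaining values) and constants (frame bits), following a pattern fixed in advance~\cite{BDPV}. Such a mode is a circuit whose gates are calls to $f$. Since the work of Merkle and Damg{\aa}rd~\cite{Mer,Dam}, the circuits used for parallel hashing have usually been trees.

Atighehchi and Rolland~\cite{AR} raised the problem of choosing the topology so as to minimize first the running time and then the number of processors. They charge $j$ units of time for a call on $j$ blocks, a block having the same size $N$ as an output. For trees whose leaves are at the same depth, their optimum for $l$ blocks is $3\log_3l+O(1)$, and it takes at least $\lceil l/5\rceil$ processors. Atighehchi then considered leaves at different depths~\cite{Ati1,Ati2}. By letting a call start before all its blocks are available, he reached $\lceil\log_2l\rceil+1$ units of time, and $\lceil l/p\rceil+\lceil\log_2p\rceil$ with $p$ processors~\cite{Ati2}. We know of no faster mode which uses $f$ alone.

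Faster modes are known when other operations are free of charge. A few XORs between the calls save a constant factor~\cite{T5}. Maurer and Tessaro~\cite{MT} need only two rounds of calls, and Haitner \textit{et al.}~\cite{HIOS} obtain collision resistance in one round. Both constructions first apply a global encoding to the message and afterwards combine many outputs algebraically. The mixing of the message is therefore done outside $f$. Jutla~\cite{Jut} obtains a very small depth from acyclic graphs and XORs, in the setting where $f$ has a secret key.

We return here to the original question, in which the topology is the only freedom, and we drop the requirement that it be a tree. Our results are the following, where $\varepsilon>0$ is fixed, $N$ is large, and $p\le l\le2^{N/3}$:
\begin{itemize}
\item Any circuit without trivial collisions needs at least $l/p+\lfloor\log_{N+1}p\rfloor-1$ units of time with $p$ processors, and at least $\log_{N+1}l$ with any number of them. This is a short counting argument.
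\item The main result is that these bounds can be approached. We construct a circuit with running time $(1+\varepsilon)\log_Nl+O(\sqrt{\log N})$ when the number of processors is not limited.
\item With $p$ processors, the running time is $l/p+(1+\varepsilon)\log_Np+O(\log N)$. For $l\ge N^{\omega(\log N)}$ this gives the whole trade-off between time and processors, including the leading constants.
\item If $f$ is a random oracle, both circuits are indifferentiable from a random oracle with advantage at most $(q^2+1)/2^N$ at cost $q$. The simulator is not bounded in time.
\end{itemize}
These results are asymptotic, and the constants are far too large for $N=256$. They also rely on two features of the model: routing individual bits is free, and a bit can be read by several processors.

To see the idea, suppose that chaining values are truncated to about $\log^3N$ bits. One block then holds $N^{1-o(1)}$ of them, so a tree has height about $\log_Nl$, but it has no security. Running many such trees side by side is not enough either. An adversary can combine independent choices in different subtrees, and is soon able to evaluate more messages than there are joint outputs. We therefore insert, at regular heights, a \emph{filter} which brings the number of these messages back down. Bounding this number by list recovery is the principle of~\cite{MT,HIOS}. Our difficulty is that the filter has no encoder at its disposal, and that its depth must be negligible compared with the distance between two filters.

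Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:opt} contains the lower bound, the construction and its running time. Security is proved in Section~\ref{sec:sec}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Logarithms without a subscript are in base $2$. We write $[n]=\{1,\dots,n\}$, and $\delta(y,y')$ for the fraction of positions at which two strings differ.

\subsection{Circuit structures}

The inner function $f:\{0,1\}^*\to\{0,1\}^N$ is a random oracle. A \emph{hash circuit} for messages of exactly $l$ blocks of $N$ bits is an acyclic collection of calls to $f$, named \emph{gates}. Each input bit of a gate, and each of the $N$ bits of the digest, is a constant, a message bit or an output bit of a gate. The wiring is public and depends neither on the message nor on $f$.

In our circuits the input of each gate starts with its own \emph{label} of $\lfloor N/2\rfloor$ constant bits. Distinct gates thus compute independent random functions. A \emph{labelled tree} is a circuit of this kind in which each message bit is read once, the output of each gate but one is read in full by a single gate, and the remaining output is the digest.

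\subsection{Security of hash circuits}

We use indifferentiability~\cite{MRH}. A distinguisher interacts either with the circuit and $f$, or with a random oracle $\mathcal R$ on $l$-block messages and a simulator having access to $\mathcal R$. Its \emph{cost} is the number of its direct queries plus the number of calls needed to hash the messages that it submits. Our simulators make at most one query to $\mathcal R$ for each query they receive. No running time is bounded, which is enough to transfer collision and preimage resistance against adversaries limited in queries.

We call a circuit \emph{sound} if every message bit is connected to the digest and if, for some simulator, every distinguisher of cost $q$ has advantage at most $(q^2+1)/2^N$. A circuit which fails the first condition has collisions that can be found without any query.

Bertoni \textit{et al.}~\cite{BDPV} prove that a tree mode with $N$-bit chaining values which is tree-decodable, message-complete and final-node separable is indifferentiable with advantage at most $q^2/2^{N+1}$. Labelled trees satisfy these three conditions, since a label gives the place of its gate in the tree.

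\subsection{Model of parallel computation}

As in~\cite{AR}, a gate whose input fills $j\ge1$ blocks occupies one processor for $j$ units of time, and nothing else is charged. Labels count as part of the input. As in~\cite{Ati2}, concurrent reads are allowed. Our lower bound also lets a gate process its first blocks before the others are available. Our constructions do not use this possibility.

\section{Optimization of hash circuits}\label{sec:opt}

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Suppose that a hash circuit for $l$ blocks, in which every message bit is connected to the digest, runs in time $T$ with $p$ processors. Then $T\ge\log_{N+1}l$. If $p\le l$, then also
\[T\ge l/p+\lfloor\log_{N+1}p\rfloor-1.\]
\end{theorem}

\begin{proof}
Call \emph{step} the processing of one block by one gate. A step has at most $N+1$ predecessors: the previous step of its gate, and the steps or message bits which supply its block. Let $U_0$ consist of the at most $N$ steps or message bits which supply the digest. We obtain $U_{i+1}$ from $U_i$ by replacing each step executed at time $T-i$ by its predecessors. Then
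\[|U_{i+1}|\le|U_i|+N\min(p,|U_i|),\]
and $U_T$ contains all the $lN$ message bits. Since $|U_i|\le N(N+1)^i$, the first bound follows. If $p\le l$, take $i=\lfloor\log_{N+1}p\rfloor\le T$. We have $|U_i|\le Np$, hence $lN\le Np+(T-i)Np$. \qed
\end{proof}

\subsection{Choosing the wiring}

We fix $\varepsilon>0$ and define the constants
\[t=\lceil15/\varepsilon\rceil,\quad B=40\cdot4^t,\quad D=tB,\quad\eta=\frac1D,\quad\theta=\frac1{40D},\quad d=\frac2{\theta^2}.\]
From now on $N$ is large enough in terms of $\varepsilon$, implied constants may depend on $\varepsilon$, and $l\le2^{N/3}$. We set
\[w=\lceil\log^3N\rceil,\quad a=\Big\lfloor\frac N{2w}\Big\rfloor,\quad G=a^D,\quad m=BN,\quad s=2^{4D\lceil\log N\rceil},\]
and we let $b$ be the power of two in $[8N,16N)$. Note that $G\le s^{1/4}$ and $\log a=(1-o(1))\log N$. The elements of $\Sigma=\{0,1\}^w$ are called \emph{symbols}.

A \emph{window} $W$ is a sequence of $m$ positions in $[s]$, not necessarily distinct. For $y\in\{0,1\}^s$, we denote by $y|_W\in\{0,1\}^m$ the bits read at these positions. We need few windows such that short lists of candidates for the $y|_W$ nearly determine $y$.

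The next lemma starts from Trevisan's use of the Nisan--Wigderson generator~\cite{NW,Tre}, with the weak designs of Raz \textit{et al.}~\cite{RRV}. Applied once, that method needs too many windows for our purpose. Ta-Shma \textit{et al.}~\cite{TZS} need far fewer, but they require $y$ to be a Reed--Muller codeword. We instead apply the method along several coordinates in turn. The weighted majority algorithm of Littlestone and Warmuth~\cite{LW} removes the need to correct errors between two applications.

\begin{lemma}\label{lem:windows}
Let $g\le t$, $h$ and $\kappa$ be positive integers with $gh=\log s$, and let
\[n=g\,2^{(\kappa-1)h}s,\qquad k\ge\big(m(1+1/\kappa)^h\big)^g+g(\kappa h+\log m).\]
There is a family of $n$ windows with the following property. Give each window $W$ a list $V_W\subseteq\{0,1\}^m$ of size at most $2^N$. Then there is a set of at most $2^k$ strings, called \emph{centres}, such that every $y\in\{0,1\}^s$ with $y|_W\notin V_W$ for at most $\eta n$ windows is at distance $\delta\le1/10$ from a centre.
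\end{lemma}

\begin{proof}
\textit{The windows.} We choose in turn sets $I_1,\dots,I_m\subseteq[h]\times[\kappa]$, each with one element in each of the $h$ rows, such that
\begin{equation}\label{eq:design}
\sum_{i'<i}2^{|I_i\cap I_{i'}|}\le m(1+1/\kappa)^h\qquad\text{for all }i.
\end{equation}
This is possible because each term has expectation $(1+1/\kappa)^h$ for a random $I_i$. We identify the positions with the tuples $z=(z_1,\dots,z_g)$ of $h$-bit strings. A window is specified by a direction $j\in[g]$, a seed $\gamma\in\{0,1\}^{[h]\times[\kappa]}$, and values for the $g-1$ coordinates other than $j$. Its $i$-th position has these coordinates, together with $z_j=\gamma|_{I_i}$. There are $n$ windows. For fixed $i$ and $j$, the $i$-th position of a random window of direction $j$ is uniform.

\textit{The predictor.} Given a nonempty list $V$, we predict the bits of a string $\beta\in\{0,1\}^m$ one after the other, each from the preceding ones. Every element of $V$ has weight $2^{-e}$, where $e$ is its number of disagreements with $\beta$ so far, and we follow the weighted majority. Each mistake multiplies the total weight by at most $3/4$. If some element of $V$ differs from $\beta$ in $e$ places, the final total weight is at least $2^{-e}$. The number of mistakes is then at most
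\begin{equation}\label{eq:wm}
(e+\log|V|)/\log(4/3)\le3(e+N).
\end{equation}
In case of a tie or of an empty list we predict $0$.

\textit{One direction.} For a direction $j$, draw uniformly an index $i\in[m]$ and an assignment $\alpha$ of the seed bits outside $I_i$. They define a map $\Phi_j:\{0,1\}^s\to\{0,1\}^s$ as follows. For a position $z$, let $W$ be the window of direction $j$ whose seed extends $\alpha$ and whose $i$-th position is $z$. The bit of $\Phi_j(\tilde y)$ at $z$ is the prediction made with $V_W$ from the first $i-1$ bits of $\tilde y|_W$.

Let $y$ be as in the statement and let $\tilde y$ be arbitrary. For a uniform $z$, the pair $(W,i)$ is uniform among the pairs of direction $j$. A fraction at most $g\eta\le1/B$ of these windows have $y|_W\notin V_W$. To the others we apply (\ref{eq:wm}) with the element $y|_W$. This gives
\[\mathbb E\,\delta(\Phi_j(\tilde y),\tilde y)\le\frac1B+3\delta(\tilde y,y)+\frac{3N}m,\]
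and therefore $\mathbb E\,\delta(\Phi_j(\tilde y),y)\le4\delta(\tilde y,y)+4/B$.

\textit{All directions.} Draw $\Phi_1,\dots,\Phi_g$ independently and put $y^*=\Phi_g\circ\dots\circ\Phi_1(y)$. By induction, $\mathbb E\,\delta(y^*,y)\le4^{g+1}/(3B)\le1/30$. It thus suffices to take as centres all possible values of $y^*$, and it remains to count them.

To compute its bit at $z$, the map $\Phi_j$ only reads positions obtained by replacing $z_j$ with some $\gamma|_{I_{i'}}$, where $i'<i$ and $\gamma$ extends $\alpha$. By (\ref{eq:design}), these values form a set $A_j$ of size at most $m(1+1/\kappa)^h$, which depends only on $(i,\alpha)$. Hence $y^*$ is determined by the $g$ pairs $(i,\alpha)$ and by the bits of $y$ on $A_1\times\dots\times A_g$. This leaves at most $2^k$ possibilities. \qed
\end{proof}

We also need a standard graph, which spreads differences as in~\cite{ABNNR}.

\begin{lemma}\label{lem:graph}
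If $\sigma$ divides $n$, there is a bipartite multigraph $\Gamma(n,\sigma)$ with $n$ left vertices of degree $d$ and $\sigma$ right vertices of degree $dn/\sigma$, in which any set of at least $\theta n$ left vertices has an edge to any set of at least $\theta\sigma$ right vertices.
\end{lemma}

\begin{proof}
For $n=\sigma$, take $d$ independent random perfect matchings. Two given sets are not joined with probability at most $(1-\theta)^{\theta\sigma d}\le\exp(-2\sigma)<4^{-\sigma}$, so some choice works for all pairs of sets. In general, replace each left vertex by $n/\sigma$ copies. \qed
\end{proof}

\subsection{Reducing the running time}\label{sec:time}

A \emph{narrow gate} reads its label and at most $a$ symbols, and only the first $w$ bits of its output are used. It takes one unit of time. A \emph{segment} is one of the groups of $b$ consecutive positions into which a string is cut, numbered from $0$.

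\medskip\noindent\textbf{The filter.} Its parameters are a family of windows $W_1,\dots,W_n$ from Lemma~\ref{lem:windows} and a power of two $\sigma$ with $b\le\sigma\le s$.

\noindent INPUT: a string $y\in\{0,1\}^s$.\\
OUTPUT: a string in $\Sigma^\sigma$.
\begin{enumerate}
\item The filter has $n$ \emph{probes}. Probe $i$ reads $y|_{W_i}$, the bits of $y$ at the $d$ neighbours of $i$ in $\Gamma(n,s)$, and segment $i\bmod(s/b)$ of $y$. It returns $d+b$ symbols, computed by $\lceil(d+b)w/N\rceil$ parallel gates which all read these same data.
\item Probe $i$ sends its first $d$ symbols to the output positions which are its neighbours in $\Gamma(n,\sigma)$, one along each edge. It sends its other $b$ symbols to the positions of output segment $i\bmod(\sigma/b)$, one to each.
\item Each output position has received $(d+b)n/\sigma$ symbols. They are reduced to one symbol by a tree of narrow gates of height $\lceil\log_a((d+b)n/\sigma)\rceil$.
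\end{enumerate}

We use two sets of parameters.
\begin{itemize}
\item The \emph{ordinary filter} has $g=t$, $h=4B\lceil\log N\rceil$, $\kappa=4$ and $\sigma=s$. Since $(5/4)^h\le2^{h/3}$ and $m\le2^{h/6}$, we can take $k=2\sqrt s$. The probes take at most $B+17$ units of time. As $n/s=t2^{3h}$, the trees have height at most $12B+2$. This filter thus runs in at most $14B$ units of time, with $N^{O(1)}$ gates.
\item The \emph{final filter} has $g=1$, $h=\log s$ and $\kappa=\lceil\sqrt{\log N}\rceil$. The least admissible $k$ satisfies $N\le k\le N2^{O(\sqrt{\log N})}\le2\sqrt s$. We let $\sigma$ be the least power of two which is at least $k\log N$. As $n=s^\kappa$, this filter runs in time $O(\sqrt{\log N})$, with $N^{O(\sqrt{\log N})}$ gates.
\end{itemize}
In both cases $k\ge N$ and $\sigma\ge k\log N$.

\medskip\noindent\textbf{The circuit.} Let $J$ be the least integer with $G^J\ge lN$. We arrange the circuit along a perfect $a$-ary tree of height $JD$, whose vertices we call \emph{nodes}. Each message bit is given to its own leaf, and the other leaves are empty. A node has a filter if its height is a multiple of $D$, the leaves included. All filters are ordinary, except that the root may have either kind. If $x$ is the part of the message below a node $v$, the output $O_v(x)$ is defined as follows.
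\begin{enumerate}
\item If $v$ is a leaf, $y_v(x)$ is its bit repeated $s$ times, or $0^s$ for an empty leaf.
\item Otherwise $v$ has a \emph{state} in $\Sigma^s$. The symbol at position $z$ is computed by a narrow gate from the symbols at position $z$ in the outputs of the $a$ children. The string $y_v(x)\in\{0,1\}^s$ consists of the first bits of the $s$ symbols.
\item If $v$ has a filter, $O_v(x)$ is the output of this filter on $y_v(x)$. If not, $O_v(x)$ is the state.
\end{enumerate}
We denote by $Z(M)$ the output of the root on the message $M$. The digest is obtained by hashing $Z(M)$ with a binary labelled tree, the \emph{top tree}.

\begin{theorem}\label{thm:time}
For every $\varepsilon>0$ there is a constant $C$ such that, for all large enough $N$ and all $l\le2^{N/3}$, some sound hash circuit for $l$ blocks runs in time at most
\[(1+\varepsilon)\log_Nl+C\sqrt{\log N}\]
with at most $lN^C+N^{C\sqrt{\log N}}$ processors.
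\end{theorem}

\begin{proof}
We put the final filter at the root and give each gate its own processor. There are at most $2GlN$ nodes, so the number of gates is as stated and there are enough labels. Since $J\le\log_a(lN)/D+1$, the state of the root is available after at most
\[J(D+14B)\le(1+14/t)\log_al+O(1)\le(1+\varepsilon)\log_Nl+O(1)\]
units of time. The final filter adds $O(\sqrt{\log N})$. So does the top tree, because $Z(M)$ fills $2^{O(\sqrt{\log N})}$ blocks. Soundness is proved in Section~\ref{sec:sec}. \qed
\end{proof}

\subsection{Reducing the number of processors}

\begin{theorem}\label{thm:proc}
For every $\varepsilon>0$ there is a constant $C$ such that, for all large enough $N$ and all $p\le l\le2^{N/3}$, some sound hash circuit for $l$ blocks runs with $p$ processors in time at most
\[l/p+(1+\varepsilon)\log_Np+C\log N.\]
\end{theorem}

\begin{proof}
With an ordinary filter at the root, the circuit above for $l'$ blocks has at most $l'N^c$ gates for a constant $c$, and it runs in time $(1+\varepsilon)\log_Nl'+O(\log N)$.

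Each processor first hashes at most $\lceil l/p\rceil$ message blocks with one labelled gate. If $p<N^c$, a binary tree finishes the computation in time $O(\log N)$, and the whole circuit is a labelled tree. Otherwise, $O(\log N)$ levels of binary trees reduce the $p$ chaining values to $l'\le p/N^c$ values. We hash these with the circuit above, which has at most $p$ gates. Soundness is proved in Section~\ref{sec:sec}. \qed
\end{proof}

\begin{corollary}
Let $N\to\infty$ and $l\le2^{N/3}$. Among sound hash circuits for $l$ blocks, the following statements hold:
\begin{itemize}
\item If $l\ge N^{\omega(\sqrt{\log N})}$, the optimal running time with an unlimited number of processors is $(1+o(1))\log_Nl$.
\item If $l\ge N^{\omega(\log N)}$, the optimal running time with $p$ processors is $(1+o(1))(l/p+\log_Nl)$, uniformly in $p\le l$. For fixed $\lambda>0$, the least number of processors allowing time $(1+\lambda)\log_Nl$ is therefore $(1+o(1))\,l/(\lambda\log_Nl)$.
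\end{itemize}
\end{corollary}

\begin{proof}
We combine Theorems~\ref{thm:lower}, \ref{thm:time} and~\ref{thm:proc}, where $\varepsilon$ is arbitrary. For the second statement, note that $0\le\log_Nl-\log_Np\le(l/p)/\log N$. \qed
\end{proof}

\section{Security of the optimized circuits}\label{sec:sec}

We first replace the top tree by an independent random oracle $\Omega:\Sigma^\sigma\to\{0,1\}^N$, where $\sigma$ is the output length of the root.

\begin{theorem}\label{thm:sec}
With the parameters of Section~\ref{sec:opt} and either filter at the root, the function $M\mapsto\Omega(Z(M))$, built on the oracles $f$ and $\Omega$, is indifferentiable from a random oracle with advantage at most $2^{-N}$ against distinguishers making $q\le2^{N/2}$ queries.
\end{theorem}

Soundness follows by composition~\cite{MRH}. Replacing the top tree by $\Omega$ costs $q^2/2^{N+1}$ by~\cite{BDPV}, and then replacing $\Omega\circ Z$ by a random oracle costs $2^{-N}$. This settles Theorem~\ref{thm:time}. In Theorem~\ref{thm:proc}, what remains is a labelled tree whose last gate is that random oracle, which costs another $q^2/2^{N+1}$. The intermediate distinguishers have cost at most $q$, because each simulator makes at most one query per query received. For $q>2^{N/2}$ there is nothing to prove.

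The rest of this section proves Theorem~\ref{thm:sec}.

\subsection{Paths of narrow gates}

We will let the adversary know the narrow gates completely, so we need properties which hold for all their inputs. A \emph{path} is a nonempty sequence of narrow gates, each feeding the next, with a distinguished input symbol $r$ of the first gate. In our circuit a path has at most $\log N$ gates. A \emph{context} $c$ assigns a value to every input of these gates, other than $r$ and the links of the path. The output of the last gate is then a function $F_c(r)$.

\begin{lemma}\label{lem:paths}
Except with probability $2^{-2N}$ over the narrow gates, the following statements hold for every path, every context $c$ and a uniform $r\in\Sigma$:
\begin{enumerate}
\item[(a)] $F_c(r)$ takes each value with probability at most $\theta$, and its first bit takes each value with probability at least $1/3$.
\item[(b)] For every context $c'\ne c$, the symbols $F_c(r)$ and $F_{c'}(r)$ are equal with probability at most $\theta$, and their first bits differ with probability at least $1/3$.
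\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:paths}. We now fix $f$ outside the probes in such a way that (a) and (b) hold. Each probe is regarded as one random function with values in $\Sigma^{d+b}$. A query to any of its gates counts as a query to the probe, and reveals its whole output.

\subsection{An intermediate experiment}

We may assume that the distinguisher is deterministic and never repeats a query. At a given time, a message $M$ is \emph{complete} if every probe has been queried on the input that it receives in the computation of $Z(M)$.

We run the distinguisher as follows. Queries to $f$ are answered by $f$. If the $i$-th query is a message $M$ to be hashed or an input $\omega$ to $\Omega$, its answer is an independent uniform string $\rho_i$, with one exception. If it forms with an earlier query a pair $(M,\omega)$ such that $M$ is now complete and $Z(M)=\omega$, we repeat the answer to the first such earlier query. When the distinguisher stops, we complete all the hashed messages, one probe query at a time. In total, each probe is queried on at most $q$ inputs.

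Working upwards from the leaves, one can decide from the past answers whether $M$ is complete, and compute $Z(M)$ if it is. Consequently, \emph{given the history of the experiment, the values of the probes on unqueried inputs are independent and uniform}.

\begin{lemma}\label{lem:incomplete}
Except with probability $2^{-2N}$, for every pair of queries $(M,\omega)$ with $Z(M)=\omega$, the message $M$ is complete when the later of the two is made.
\end{lemma}

\begin{proof}
Fix the indices of the two queries and condition on the history up to the moment when the later one is made. Suppose that $M$ is incomplete, and take an unqueried probe $P_0$ at a lowest possible node $v_0$. This choice and the input of $P_0$ are determined by the history. Let $v_0,v_1,\dots,v_j$ be the nodes with a filter on the way to the root. Let $P_{i+1}$ be the first probe of $v_{i+1}$ which reads the segment with the same number as the one to which $P_i$ writes. Let $E_i$ be the event that the input of $P_i$ for $M$ is unqueried, so that $E_0$ holds.

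Condition on the probes of all nodes but $v_i$. This determines the input of $P_i$. If $E_i$ holds, condition also on all probe values at $v_i$, except for the $b$ symbols that $P_i$ sends to its segment on this input. These symbols are independent and uniform, and they travel along disjoint paths. By Lemma~\ref{lem:paths}(a), the corresponding segment of the next filter's input, or of $Z(M)$ if $i=j$, takes any given value with probability at most $(2/3)^b\le2^{-4N}$. Hence
\[\Pr[E_i\wedge\neg E_{i+1}]\le q2^{-4N}\quad(i<j),\qquad\Pr[E_j\wedge Z(M)=\omega]\le2^{-4N}.\]
Since $j<N$ and there are at most $q^2$ pairs, the total is at most $Nq^3\,2^{-4N}\le2^{-2N}$. \qed
\end{proof}

\subsection{The messages within reach of the adversary}

Let $x$ be any value for the part of the message below a node $v$. We say that $x$ is \emph{admitted} at $v$ as soon as its parts are accepted at all the children of $v$. At a leaf it is admitted from the start. If $v$ has no filter, $x$ is \emph{accepted} as soon as it is admitted. If $v$ has a filter with $n$ probes, $x$ is \emph{accepted} as soon as it is admitted and at most $\eta n$ of these probes are unqueried on their inputs for $x$.

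These notions refer to the true values in the circuit, which the distinguisher need not know. A complete message is accepted at the root. On the other hand, the next lemma shows that a message is accepted well before its output can be computed.

\begin{lemma}\label{lem:main}
Except with probability $2^{-3N}$, the following properties hold throughout the experiment:
\begin{enumerate}
\item[(A)] If $v$ has a filter and $x\ne x'$ are admitted at $v$, then $\delta(y_v(x),y_v(x'))>1/5$.
\item[(B)] If $v$ has a filter, more than $\eta n$ of its probes are unqueried for $x$ at the time when $x$ is admitted.
\item[(C)] If $x\ne x'$ are accepted at $v$, then $O_v(x)$ and $O_v(x')$ agree on a fraction at most $3(j+1)\theta$ of the positions, where $j\in\{0,\dots,D-1\}$ is the height of $v$ modulo $D$.
\item[(D)] When $M$ is accepted at the root, $Z(M)$ has not yet been submitted to $\Omega$.
\end{enumerate}
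\end{lemma}

\begin{proof}
We order the nodes by increasing height, and the properties at each node alphabetically. We show that a given property at a given node $v$ is the first to fail with probability at most $2^{-4N}$. This suffices, as there are fewer than $2^N$ cases. At a leaf, (A) and (B) always hold.

\textit{Counting.} Suppose that (A) holds at a node with a filter. Apply Lemma~\ref{lem:windows}, taking for $V_{W_i}$ the set of window contents in all queries made to probe $i$. Every accepted value gives a string within $1/10$ of a centre, and by (A) no two share a centre. At most $2^k$ values are therefore ever accepted at this node. We rank them by time of acceptance, breaking ties lexicographically.

For (A) and (B) put $j=D$. For (C) and (D) let $j$ be the height of $v$ modulo $D$. The \emph{sources} are the descendants of $v$ located $j$ levels below it, so that $v$ is its own source if $j=0$. They have filters, there are at most $G$ of them, and (A) and (B) at the sources precede the property considered. The value $x$, and $x'$ for (A) and (C), can thus be named by the ranks of their parts at the sources, each rank being at most $2^k$. We fix such names, distinct for $x$ and $x'$. Let $\sigma$ be the output length of the sources.

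\textit{Fresh symbols.} Condition on the probes of all nodes other than the sources. For each source $u$, the function $y_u$ is now fixed, and acceptance at $u$ is determined by the history. Let $\tau$ be the first time at which all the named parts have been accepted. If there is no such time, these names cause no failure. Otherwise, condition on the history up to $\tau$. Exchanging $x$ and $x'$ if needed, a part $\xi$ of $x$ is accepted at a source $u$ exactly at time $\tau$. Let $\xi'$ be the part of $x'$ at $u$, if $x'$ is present.

A probe of $u$ is \emph{fresh} if its input for $\xi$ is unqueried at time $\tau$ and, in case $\xi'$ is present and $\xi'\ne\xi$, differs from its input for $\xi'$. By (B) at $u$, the acceptance of $\xi$ was caused by a query to one of the $n$ probes of $u$, so more than $\eta n-1$ of them are still unqueried. If $\xi'\ne\xi$, then (A) at $u$ and Lemma~\ref{lem:graph} show that fewer than $\theta n$ probes have the same input for both. At least $\eta n-1-\theta n\ge\theta n$ probes are thus fresh. This number is determined by the conditioning, so we may discard the outcomes in which it is smaller.

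By Lemma~\ref{lem:graph} again, all but at most $\theta\sigma$ output positions $z$ of $u$ receive a symbol from a fresh probe. For each such position select one of these symbols, $r_z$, and condition on all other probe values. The $r_z$ are independent and uniform. Each travels along its own path to position $z$ of the state of $v$, or of the output of $v$ if $j=0$. For $x$, the symbol at the end of this path is $F_{c_z}(r_z)$ with a fixed context $c_z$. We compare it with a second value, in one of two situations:
\begin{itemize}
\item \emph{The second value does not depend on the $r_z$.} This is so for (A) and (C) when $\xi'\ne\xi$, by the definition of fresh probes. For (D), we compare with a query made to $\Omega$ before $\tau$. For (B), we compare the first bits with a centre given by Lemma~\ref{lem:windows} for the queries made to the probes of $v$ up to $\tau$. Indeed, $x$ is admitted at $v$ at time $\tau$, so a failure of (B) puts $y_v(x)$ within $1/10$ of such a centre. In all these cases Lemma~\ref{lem:paths}(a) applies at every selected position.
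\item \emph{We have $\xi'=\xi$.} The symbol for $x'$ is then $F_{c'_z}(r_z)$. Since $x\ne x'$, some node on the way from $u$ to $v$, strictly above $u$, has a child $u'$ not containing $u$ at which the parts of $x$ and $x'$ differ. Both parts are accepted at $u'$, and their outputs do not depend on the $r_z$. We may discard the outcomes in which these outputs violate (C). Then $c_z\ne c'_z$ at all but at most $3j\theta\sigma$ selected positions, and Lemma~\ref{lem:paths}(b) applies there.
\end{itemize}
In both situations, Lemma~\ref{lem:paths} applies independently at all positions, with at most $(3j+1)\theta\sigma\le\sigma/10$ exceptions.

\textit{Probability of failure.} For (C) and (D), each non-exceptional position gives an agreement with probability at most $\theta$, and a failure requires more than $2\theta\sigma$ such agreements. For (A) and (B) we have $\sigma=s$. The expected number of differing first bits is at least $0.3s$, and a failure requires at most $0.2s$. By Hoeffding's inequality, the probability of failure is at most $\exp(-2\theta^2\sigma)$ in every case.

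It remains to sum over the names, and over the centres or the queries to $\Omega$. For (C) and (D) at the root there are at most $2^{2k}$ choices, where $k\ge N$ and $\sigma\ge k\log N$. In all other cases there are at most $2^{4G\sqrt s}\le2^{4s^{3/4}}$ choices, and $\sigma=s$. As $\theta$ is a constant, the sum is at most $2^{-4N}$ for large $N$. \qed
\end{proof}

\subsection{The simulator}

The simulator draws all of $f$ at random and uses it to answer the queries to $f$. It can therefore tell which messages are accepted at the root. On a new query $\omega$ to $\Omega$, it looks for the first accepted message $M$ with $Z(M)=\omega$. It returns $\mathcal R(M)$ if there is one, and a uniform string otherwise.

\begin{proof}[of Theorem~\ref{thm:sec}]
We run the real world, the ideal world and the intermediate experiment with the same $f$. In each of them we use $\rho_i$ whenever the $i$-th query calls for a new random answer. The conclusions of Lemmas~\ref{lem:paths}, \ref{lem:incomplete} and~\ref{lem:main} hold in the intermediate experiment, except with probability $2\cdot2^{-2N}+2^{-3N}\le2^{-N}$. Suppose that they hold, and consider the queries of that experiment.

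By Lemma~\ref{lem:incomplete}, the experiment repeats an answer exactly for the pairs $(M,\omega)$ with $Z(M)=\omega$. Every hashed message is eventually complete, hence accepted. By (C), distinct hashed messages have distinct values of $Z$. The real world therefore repeats an answer for the same pairs and in no other case.

In the ideal world, let $(M,\omega)$ be such a pair. By (D), $M$ is accepted before $\omega$ is submitted, and by (C) it is the only accepted message with $Z(M)=\omega$. Both queries thus receive $\mathcal R(M)$. No other answer is repeated, since distinct queries $\omega$ lead the simulator to distinct messages. By induction on the queries, the distinguisher has the same view in all three runs. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We have studied the optimization problem of Atighehchi and Rolland over all circuits made of calls to the inner function. For $N^{\omega(\log N)}\le l\le2^{N/3}$, the optimal running time with $p\le l$ processors is $(1+o(1))(l/p+\log_Nl)$. For these lengths, birthday security has no asymptotic cost in time: a sound circuit is as fast as the best circuit which merely connects each message bit to the digest.

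Some questions remain open. For messages of polynomial length, our bounds place the optimal time between a constant and $O(\sqrt{\log N})$. We do not know whether the simulator can be made efficient, nor whether some circuit improves on trees at the block sizes used in practice.

\appendix

\section{Proof of Lemma~\ref{lem:paths}}\label{app:paths}

A narrow gate feeds at most one other narrow gate, so there are at most $2^N$ paths. Each has at most $2^{N\log N}$ pairs of contexts. It therefore suffices to bound the probability of failure by $2^{-N^2}$ for one path and one pair $(c,c')$, possibly with $c=c'$. We draw the gates of the path from first to last.

In a fixed context, a gate is a random map $\Sigma\to\Sigma$. It has a value with at least $N^3$ preimages with probability at most $2^w/(N^3)!$. As long as this has not happened in either context, each symbol along the path takes any given value with probability at most $N^{3\log N}2^{-w}\le N^{-6}$ over $r$. This gives the first part of (a).

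Consider the $i$-th gate, the earlier ones being fixed. Let $\lambda_i$ be the probability over $r$ that it receives the same input in both contexts. We look at three other probabilities over $r$:
\begin{itemize}
\item that its two outputs are equal;
\item that their first bits differ;
\item that the first bit of its output in context $c$ is $0$.
\end{itemize}
Over the choice of the gate, the first has expectation at most $\lambda_i+2^{-w}$, the second $(1-\lambda_i)/2$, and the third $1/2$.

Changing the entry of the gate's table at an input $\beta$ changes each of the three by at most $\pi_\beta$, the probability that $\beta$ is one of the two inputs. We have $\pi_\beta\le2N^{-6}$ and $\sum_\beta\pi_\beta\le2$, so $\sum_\beta\pi_\beta^2\le4N^{-6}$. By McDiarmid's inequality~\cite{McD}, each deviates from its expectation by more than $1/N$ with probability at most
\[2\exp\Big(-2N^{-2}\Big/\sum_\beta\pi_\beta^2\Big)\le2\exp(-N^4/2).\]
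Over the at most $\log N$ gates, all these exceptional events have total probability below $2^{-N^2}$.

Outside these events, the second part of (a) holds. Moreover, the outputs of gate $i$ are equal with probability at most $\lambda_i+2/N$, so that $\lambda_{i+1}\le\lambda_i+2/N$. If $c\ne c'$, then $\lambda_i=0$ at a gate where the contexts differ. At the last gate, both the inputs and the outputs therefore coincide with probability at most $2\log N/N\le\theta$, and the first bits differ with probability $1/2-o(1)$. This proves (b). \qed

\end{document}
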